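\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks[4]

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[One entropy estimator on all scales]
{The price of using one entropy estimator on all moderate deviation scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how well a single estimator of Shannon's entropy can perform simultaneously at the confidence levels $1-e^{-t}$, $1\ll t\ll n$, when $n$ observations are drawn from $K\to\infty$ letters and $K=O(n)$. Errors are measured in the worst case, either over all distributions on the alphabet or over a class defined by a non-vanishing variance bound and an exponential moment bound on the information content. We prove a lower bound which links the errors at any two levels, and we show that up to a factor $1+o(1)$ it is the only constraint. In particular, if $K=n^{\gamma+o(1)}$ and $t$ runs from $n^{o(1)}$ to $n^{1-o(1)}$, then the best single estimator exceeds the minimax error at its worst level by the factor $\max\{1,2\gamma\}+o(1)$. Thus the optimality on all scales which the plug-in estimator has for $K=O(\sqrt n)$ is impossible for every estimator once $\gamma>1/2$.
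\end{abstract}

\maketitle

\section{Introduction}

Let $X,X_1,\dots,X_n$ be independent random variables with an unknown common distribution $p$ on $\{1,\dots,K\}$. Shannon's entropy, the centred information content and its variance are
$$
H(p)=-\sum_{i=1}^Kp(i)\ln p(i),\qquad T=-\ln p(X)-H(p),\qquad \sigma^2(p)=\ee_pT^2 .
$$
If the letter $i$ occurs $N_i$ times in the sample, then the plug-in estimator is
$$
\hat H_n=-\sum_{i=1}^K\frac{N_i}{n}\ln\frac{N_i}{n}.
$$

When $K$ is fixed, the asymptotic normality of $\hat H_n$ goes back to Basharin \cite{Bas}. For infinite alphabets, rates of convergence were studied by Antos and Kontoyiannis \cite{AK}, and a normal law was found by Zhang and Zhang \cite{ZZ}. When $p=p_n$ and $K=K(n)$ change with $n$, Paninski \cite{Pan} proved a normal law for $K=o(\sqrt n)$ under a lower bound on $\sigma_n=\sigma(p_n)$, and Miao and Yu \cite{MY} proved one under
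\begin{equation}\label{MY1}
K\to\infty,\qquad K=o(\sqrt n\sigma_n),\qquad \sqrt n\sigma_n/\ln n\to\infty .
\end{equation}
Assuming that
\begin{equation}\label{MY2}
\sup_n\ee_{p_n}\exp(\delta|T|/\sigma_n)<\infty\quad\text{for some }\delta>0,
\end{equation}
they also obtained the moderate deviation principle
\begin{equation}\label{MY3}
\lim_{n\to\infty}\frac1{b_n^2}\ln\pp\left(\frac{\sqrt n}{b_n\sigma_n}|\hat H_n-H(p_n)|>r\right)=-\frac{r^2}2
\end{equation}
for scales $1\ll b_n\ll\sqrt n$ which satisfy a further condition involving the small values of $p_n$. Related results for diversity indices are in \cite{YM1,YM2}. In terms of quantiles, (\ref{MY3}) says that the error at confidence $1-e^{-t}$, with $t=r^2b_n^2/2$, is asymptotic to $\sigma_n\sqrt{2t/n}$. The same estimator serves for all these scales.

On large alphabets other estimators are better. Valiant and Valiant \cite{VV} showed that order $K/\ln K$ observations are needed and suffice for constant accuracy. Jiao, Venkat, Han and Weissman \cite{JVHW} and Wu and Yang \cite{WY} showed that for $n\gtrsim K/\ln K$ the minimax mean squared error has the order
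$$
\left(\frac{K}{n\ln K}\right)^2+\frac{\ln^2K}{n}.
$$
For accuracy $\eps$ at confidence $1-e^{-t}$, Hao and Orlitsky \cite{HO} placed the required sample size between constant multiples of
$$
\frac K{\eps\ln K}+\frac{t\ln^2K}{\eps^2}\qquad\text{and}\qquad\frac K{\eps\ln K}+\left(\frac t{\eps^2}\right)^{1+a},
$$
for any fixed $a\in(0,1)$, in the regime $\ln K\asymp\ln n$. These bounds do not tell whether an optimal estimator has to be tuned to $t$. Such questions were studied by Devroye, Lerasle, Lugosi and Oliveira \cite{DLLO} for the mean, and by Mourtada \cite{Mou} for estimating $p$ in relative entropy.

Our aim is to find how far a statement like (\ref{MY3}), with one estimator for all scales, can be carried to larger alphabets when the estimator is arbitrary. On classes modelled on (\ref{MY2}) we describe, up to a factor $1+o(1)$, all error bounds which one estimator can satisfy simultaneously. It turns out that the exponent $1/2$ in (\ref{MY1}) is critical for all estimators: for $K=n^{\gamma+o(1)}$ and $K=O(n)$, the price of using one estimator over the whole moderate range is the factor $\max\{1,2\gamma\}$.

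Below, $C$ denotes a positive constant which need not be the same at each occurrence, and $s\vee t=\max\{s,t\}$.

\section{Main results}

Put $\phi(u)=u\ln u$, $\phi(0)=0$, and let $e_m$ be the error of best uniform approximation of $\phi$ on $[0,1]$ by polynomials of degree at most $m$. By a theorem of Ibragimov (see \cite[Section 7.5.4]{Tim} and \cite{JVHW}), the limit
\begin{equation}\label{beta}
\beta=\lim_{m\to\infty}m^2e_m
\end{equation}
exists and is positive and finite. Numerically $\beta\approx0.227$.

Fix $0<\delta\le1/4$. For sequences $K=K(n)$ and $\sigma=\sigma_n$, let $\cP_n$ be the class of distributions $p$ on $\{1,\dots,K\}$ with
$$
\sigma(p)\le\sigma\qquad\text{and}\qquad\ee_p\exp(\delta|T|/\sigma)\le2 .
$$
By Jensen's inequality, an array satisfying (\ref{MY2}) lies in these classes once $\delta$ is small enough. For $\sigma=\frac12\ln K+2$ the class contains all distributions on $K$ letters (Example \ref{ex1}). Define
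$$
g(t)=\sigma\sqrt{\frac{2t}n},\qquad L(t)=\ln\left(e+\frac Kt\right),\qquad\rho(t)=\frac{\beta K}{nL(t)} .
$$
Both $g$ and $\rho$ increase with $t$. The level $t$ ranges over an interval $I_n=[\tau_n,\tau_n']$, and we assume that
\begin{equation}\label{cond}
K\to\infty,\quad 2\delta\le\sigma\le\tfrac12\ln K+2,\quad\tau_n\to\infty,\quad\frac{\tau_n'}n\to0,\quad\rho(\tau_n')\to0 .
\end{equation}
The last condition follows from the others if $K=O(n)$, because either $K\le\sqrt{n\tau_n'}=o(n)$ or $L(\tau_n')\ge\frac12\ln(n/\tau_n')$.

An estimator is a real function $F$ of the sample. It may depend on $n$, $K$, $\sigma$, $\delta$ and $I_n$. Its one-sided and two-sided errors at level $t$ are
\begin{align*}
Q_F^{\pm}(t)&=\inf\Big\{x\in\rr:\ \sup_{p\in\cP_n}\pp_p\big(\pm(F-H(p))>x\big)\le e^{-t}\Big\},\\
Q_F(t)&=\inf\Big\{x\in\rr:\ \sup_{p\in\cP_n}\pp_p\big(|F-H(p)|>x\big)\le e^{-t}\Big\}.
\end{align*}
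We begin with the lower bound.

\begin{thm}\label{t1}
Assume (\ref{cond}). There is a sequence $\eps_n\to0$ such that, for all large $n$, every estimator $F$ and all $s,t\in I_n$,
$$
Q_F^-(s)+Q_F^+(t)\ge(1-\eps_n)\big(g(s)+g(t)+2\rho(s\vee t)\big).
$$
\end{thm}

The last term is $2\rho(s\vee t)$, which is larger than $\rho(s)+\rho(t)$ when $s\ne t$. This puts different levels in conflict. The next theorem shows that there is no other obstruction.

\begin{thm}\label{t2}
Assume (\ref{cond}). There is a sequence $\eps_n\to0$ with the following property for all large $n$. If $a^-,a^+:I_n\to\rr$ satisfy
\begin{equation}\label{pair}
a^-(s)+a^+(t)\ge g(s)+g(t)+2\rho(s\vee t)\qquad\text{for all }s,t\in I_n,
\end{equation}
then there is an estimator $F$ such that, for all $p\in\cP_n$ and all $t\in I_n$,
$$
\pp_p\big(-(1+\eps_n)a^-(t)\le F-H(p)\le(1+\eps_n)a^+(t)\big)\ge1-e^{-t}.
$$
\end{thm}

For the two-sided error, the best bounds form a family with one parameter.

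\begin{thm}\label{t3}
Assume (\ref{cond}), and for $c\ge0$ put
$$
a_c(t)=g(t)+\rho(t)+|\rho(t)-c| .
$$
There is a sequence $\eps_n\to0$ such that the following hold for all large $n$.
\begin{enumerate}
\item[(i)] For every $c\ge0$ there is an estimator $F$ with $Q_F\le(1+\eps_n)a_c$ on $I_n$.
\item[(ii)] For every estimator $F$ there is $c\ge0$ with $Q_F\ge(1-\eps_n)a_c$ on $I_n$.
\end{enumerate}
\end{thm}

Our benchmark is the minimax error $R(t)=\inf_FQ_F(t)$, in which the estimator may be tuned to $t$. Part (ii), together with part (i) for $c=\rho(t)$, gives
\begin{equation}\label{R}
R(t)=(1+o(1))\big(g(t)+\rho(t)\big)\qquad\text{uniformly in }t\in I_n .
\end{equation}
The price of using one estimator at all levels is
$$
\Pi_n=\inf_F\sup_{t\in I_n}\frac{Q_F(t)}{R(t)} .
$$

\begin{thm}\label{t4}
Assume (\ref{cond}), and suppose that
$$
\frac{\ln\tau_n}{\ln n}\to0,\qquad\frac{\ln\tau_n'}{\ln n}\to1,\qquad\frac{\ln K}{\ln n}\to\gamma\in[0,1].
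$$
Then
$$
\lim_{n\to\infty}\Pi_n=\max\{1,2\gamma\}.
$$
This value is attained by the estimator of Theorem \ref{t3}(i) with $c=2\beta K/(n\ln n)$.
\end{thm}

\begin{rem}\label{plug}
Write $\hat H_n=Z_n-D_n$, where
\begin{equation}\label{ZD}
Z_n=-\frac1n\sum_{k=1}^n\ln p(X_k),\qquad D_n=\sum_{i=1}^K\frac{N_i}n\ln\frac{N_i}{np(i)}\ge0 .
\end{equation}
It is known that $\ee\, nD_n\le K-1$ (see \cite{Pan,MY}). Hence Lemma \ref{lA} and (\ref{lin}) below give, under (\ref{cond}) and uniformly on $I_n$,
$$
Q^+_{\hat H_n}(t)\le(1+o(1))g(t),\qquad Q_{\hat H_n}(t)\le(1+o(1))g(t)+C\,\frac{K+t}n .
$$
If $K=O(\sqrt n\sigma)$, and in particular under (\ref{MY1}), the plug-in estimator is therefore asymptotically minimax at all levels at once. By Theorem \ref{t4}, some estimator keeps this property when $\gamma\le1/2$, and none does when $\gamma>1/2$.
\end{rem}

The first bound in Remark \ref{plug} holds for every $K$ allowed by (\ref{cond}). Our last theorem gives the cost of keeping such a Gaussian upper tail.

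\begin{thm}\label{t5}
Assume (\ref{cond}), and suppose that
$$
\Lambda:=\ln\frac{n\sigma^2}K\to\infty\qquad\text{and}\qquad t_*:=\frac{K^2}{n\sigma^2\Lambda^4}\in I_n .
$$
If a sequence of estimators satisfies $Q_F^+\le Cg$ on $I_n$, then, uniformly in $s\in I_n$,
$$
Q_F^-(s)\ge(1-o(1))\left(g(s)+\frac{2\beta K}{n\Lambda}\right).
$$
Some sequence of estimators attains this bound up to a factor $1+o(1)$ and has $Q_F^+\le(1+o(1))g$, both uniformly on $I_n$.
\end{thm}

\begin{rem}
The cases of bounded $t$, of $t$ proportional to $n$, and of $\sigma_n\to0$ are excluded by (\ref{cond}), and we make no claim about them.
\end{rem}

\section{Examples}

We apply the theorems to the class of all distributions and to a small neighbourhood of the first example of \cite{MY}. In this section $I_n=[\ln n,n/\ln n]$.

\begin{exa}\label{ex1}
Let $\sigma=\frac12\ln K+2$. For any $p$ on $K$ letters, the variable $Y=(-\ln p(X)-\ln K)_+$ satisfies
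\begin{equation}\label{tail}
\pp_p(Y>x)\le e^{-x},\qquad x\ge0 .
\end{equation}
Since $-\ln p(X)-Y$ and $H(p)$ lie in $[0,\ln K]$, we have $\sigma(p)\le\frac12\ln K+\sqrt2$ and $|T|\le\ln K+Y$. Hence
$$
\ee_pe^{\delta|T|/\sigma}\le\frac{e^{2\delta}}{1-\delta/\sigma}\le\frac87e^{1/2}<2,
$$
and $\cP_n$ consists of all distributions on $K$ letters.

Take $K=\lfloor n^{3/4}\rfloor$ and measure errors in units of $\beta K/(n\ln n)$. At the level $t=n^\theta$, $0<\theta<1/2$, the minimax error tends to $4/(3-4\theta)$, which increases from $4/3$ to $4$. An estimator which attains $4/3$ at the level $\ln n$ has error at least $8/(3-4\theta)-4/3$ at the level $n^\theta$, and this approaches $20/3$ as $\theta\uparrow1/2$. The estimator in Theorem \ref{t4} has the error bound $\max\{2,\,8/(3-4\theta)-2\}$, which goes from $2$ to $6$. The price is $3/2$.
\end{exa}

\begin{exa}
Keep the class of all distributions and take $K=n$. Then $\Pi_n\to2$ and $R(\ln n)\sim\beta/\ln n$. Here $\Lambda\sim2\ln\ln n$ and $t_*\in I_n$ for large $n$. By Theorem \ref{t5}, an estimator with $Q_F^+\le Cg$ on $I_n$ has
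$$
Q_F^-(\ln n)\ge(1-o(1))\frac{\beta}{\ln\ln n},
$$
and this is sharp. So keeping the upper tail bound of the plug-in estimator costs the unbounded factor $\ln n/\ln\ln n$.
\end{exa}

\begin{exa}\label{ex3}
Let $z_K(i)$, $1\le i\le K$, be the distribution proportional to $1/i$, as in \cite[Example 3.1]{MY}. Take $K=\lfloor n^\gamma\rfloor$ with $0<\gamma<1$, and let $\mathcal B_n$ be the set of distributions $p$ on $K$ letters with
$$
\|p-z_K\|_1\le1/\ln\ln n .
$$
Put $\sigma=\sup_{p\in\mathcal B_n}\sigma(p)$. We check that $\sigma\sim\ln K/\sqrt{12}$ and that Theorems \ref{t1} and \ref{t2} hold with $\mathcal B_n$ in place of $\cP_n$.

\vskip5pt
Upper bound. Let $p\in\mathcal B_n$ be any sequence. Under $z_K$, the variable $-\ln z_K(X)/\ln K$ converges in law to the uniform distribution on $[0,1]$. Since
$$
\pp_p\big(|\ln p(X)-\ln z_K(X)|>1\big)\le2\|p-z_K\|_1\to0,
$$
so does $-\ln p(X)/\ln K$ under $p$. By (\ref{tail}), moments and exponential moments converge as well. Thus $\sigma(p)\sim\ln K/\sqrt{12}$ and $\limsup\ee_pe^{\delta|T|/\sigma(p)}\le e^{\sqrt3\delta}<2$. Hence $\mathcal B_n\subset\cP_n$ for large $n$, and Theorem \ref{t2} applies.

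\vskip5pt
Lower bound. In the proof of Theorem \ref{t1} take $q=z_{\lfloor K/\ln K\rfloor}$. Then $\|q-z_K\|_1=O(\ln\ln K/\ln K)$, and $q$ satisfies (\ref{base}) by the preceding paragraph. Pinsker's inequality gives $\|q_h-q\|_1=O(|h|)$ for the tilted laws used there. Every distribution (\ref{pU}) is therefore within distance
$$
O\left(\frac Kn+\frac1{\sqrt{\ln n}}+\frac{\ln\ln K}{\ln K}\right)
$$
of $z_K$, so it lies in $\mathcal B_n$ for large $n$. This replaces Step 4 of that proof.

\vskip5pt
Theorems \ref{t3}--\ref{t5} are deduced from Theorems \ref{t1} and \ref{t2} alone. In particular the price is $\max\{1,2\gamma\}$ already on $\mathcal B_n$.
\end{exa}

\section{Proofs of main results}

The use of best polynomial approximation for upper bounds, and of the dual moment matching priors for lower bounds, comes from \cite{LNS,CL} and, for entropy, from \cite{JVHW,WY}. We need versions of both which lose no constant factor (Lemmas \ref{lr} and \ref{lprior}). Damping an unbiased estimator is an idea used in \cite{OSW}, and complex analysis is applied to Poisson mixtures in \cite{PW}. Theorem \ref{t1} is in the spirit of the constrained risk inequality of Brown and Low \cite{BL}. The way in which levels are combined in Theorem \ref{t2} adapts Lepski's method \cite{Lep}; see also \cite{DLLO}.

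We first recall four known results. Throughout, $\xi_u$ is a Poisson variable with mean $u$.

\begin{lem}[{\cite[Corollary 1.7]{Agr}}]\label{lA}
There is an absolute constant $C$ such that for all $n$, $K$, $p$ and $x>0$,
$$
\pp_p\big(|nD_n-\ee\, nD_n|>C(\sqrt{Kx}+x)\big)\le2e^{-x}.
$$
\end{lem}

\begin{lem}[see \cite{DR}]\label{lNA}
If $V=\sum_{k\ge0}|r(k+1)-r(k)|<\infty$, then for all $x>0$,
$$
\pp_p\Big(\Big|\sum_{i=1}^K\big(r(N_i)-\ee r(N_i)\big)\Big|>V\sqrt{Kx}\Big)\le4e^{-x}.
$$
\end{lem}

Indeed, $r$ is the difference of two nondecreasing functions whose ranges have total length $V$. The counts $N_i$ are negatively associated, so Hoeffding's inequality applies to each of the two sums.

\begin{lem}[\cite{BH}]\label{lBH}
The total variation distance between the binomial law with parameters $(n,a)$ and the law of $\xi_{na}$ is at most $a$.
\end{lem}

\begin{lem}[Bernstein; see {\cite[Chapters 4 and 7]{DL}}]\label{lB}
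For $\lambda,y>0$ let $\mathcal E_y$ be the ellipse $\{z\in\mathbb C:|z|+|\lambda-z|=\lambda\cosh y\}$.
\begin{enumerate}
\item[(i)] A polynomial $P$ of degree at most $m$ satisfies $|P(z)|\le e^{my}\max_{[0,\lambda]}|P|$ on $\mathcal E_y$.
\item[(ii)] For every entire function $f$ there is a polynomial $P$ of degree at most $m$ with
$$
\max_{[0,\lambda]}|f-P|\le\frac{2e^{-my}}{e^y-1}\max_{\mathcal E_y}|f| .
$$
\end{enumerate}
\end{lem}

For $u>0$ let $\psi_u(k)=k\ln(k/u)-k+u$, and put $\psi_0(0)=0$. The bias of one Poisson cell is
$$
B(u)=\ee\phi(\xi_u)-\phi(u)=\ee\psi_u(\xi_u).
$$

\begin{lem}\label{lr}
For every $A\ge6$ there is a function $r_A$ on the nonnegative integers with
$$
\sum_{k\ge0}\Big|r_A(k)-\frac12\Big|\le A^Ce^{A/2},\qquad\sup_{u\ge0}|\ee r_A(\xi_u)-B(u)|\le\frac{\beta_A}A,
$$
where $C$ is absolute, $\beta_A$ is bounded, and $\beta_A\to\beta$ as $A\to\infty$.
\end{lem}

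\begin{proof}
Put $m=\lceil A^6\rceil$, $\lambda=m^2/A\ge A^{11}$ and $\theta=A^{-4}$. Let $P$ be the best approximation of $\phi$ on $[0,\lambda]$ of degree at most $m$. Since $\phi(\lambda x)=\lambda\phi(x)+x\phi(\lambda)$, its error is $\lambda e_m=m^2e_m/A$. Also $\max_{[0,\lambda]}|P|\le A^C$. Let $P^*(k)$ be the $k$th derivative of $e^zP(z)$ at $0$, so that $\ee P^*(\xi_u)=P(u)$. Define
$$
r_A(k)=\frac12+(1-\theta)^k\Big(\phi(k)-P^*(k)-\frac12\Big).
$$

We first bound $P^*$. If $z\in\mathcal E_y$, then $y^2/2\le\cosh y-1\le2|z|/\lambda$. So Lemma \ref{lB}(i) gives
\begin{equation}\label{far}
|P(z)|\le A^Ce^{2\sqrt{A|z|}}\le A^Ce^{\theta|z|/2}\qquad\text{for }|z|\ge16A^9 .
\end{equation}
Now let $|z|=k\le16A^9\le\lambda/2$ and $d=k-\operatorname{Re}z$. From $|\lambda-z|^2=(\lambda-k)^2+2\lambda d$ we get $y^2/2\le\cosh y-1\le d/(\lambda-k)$. Hence
\begin{equation}\label{near}
my-d\le m\sqrt{\frac{2d}{\lambda-k}}-d\le\frac{m^2}{2(\lambda-k)}\le\frac A2+3 .
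\end{equation}
Cauchy's estimate and $k!\le e\sqrt k(k/e)^k$ show that for $k\ge1$,
$$
|P^*(k)|\le e\sqrt k\max_{|z|=k}e^{\operatorname{Re}z-k}|P(z)|,
$$
while $P^*(0)=P(0)$. Thus $|P^*(k)|\le A^Ce^{A/2}$ for $k\le16A^9$ by (\ref{near}), and $|P^*(k)|\le A^C\sqrt k\,e^{\theta k/2}$ for larger $k$ by (\ref{far}). Summing against $(1-\theta)^k\le e^{-\theta k}$ proves the first assertion.

For the second assertion we use the elementary inequalities
$$
0\le\psi_u(k)\le\frac{(k-u)^2}u,\qquad\Big|\psi_u(k)-\frac{(k-u)^2}{2u}\Big|\le\frac{|k-u|^3}{2u^2},
$$
the bound $\ee|\xi_u-u|^3\le u\sqrt{1+3u}$, and the identity $uB'(u)=\ee[(\xi_u-u)\psi_u(\xi_u)]$. They yield $0\le B\le1$ and
\begin{equation}\label{Bf}
|B(u)-\tfrac12|\le u^{-1/2},\qquad|uB'(u)|\le\sqrt{1+3u}\qquad(u>0).
\end{equation}
Let $v=(1-\theta)u$. Since $\ee[(1-\theta)^{\xi_u}f(\xi_u)]=e^{-\theta u}\ee f(\xi_v)$, we have
\begin{align*}
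\ee r_A(\xi_u)-B(u)={}&e^{-\theta u}\big(\phi(v)-P(v)\big)+e^{-\theta u}\big(B(v)-B(u)\big)\\
&+(1-e^{-\theta u})\big(\tfrac12-B(u)\big).
\end{align*}
In absolute value, the first term is at most $m^2e_m/A$ if $v\le\lambda$, and by (\ref{far}) it is at most $A^Ce^{-\theta\lambda/2}\le CA^{-2}$ if $v>\lambda$. By (\ref{Bf}), the other two terms together are at most
$$
C\theta e^{-\theta u}\sqrt{1+3u}+\min\{1,\theta u\}u^{-1/2}\le C\sqrt\theta=CA^{-2}.
$$
So we can take $\beta_A=m^2e_m+C/A$, and (\ref{beta}) completes the proof.
\end{proof}

\begin{lem}\label{llin}
Let $A\ge6$ and $\tilde H_A=\hat H_n+n^{-1}\sum_{i=1}^Kr_A(N_i)$. For all $n$, $K$, $p$ and $x\ge1$,
$$
\pp_p\left(n|\tilde H_A-Z_n|>\frac{\beta_AK}A+A^Ce^{A/2}\sqrt{Kx}+Cx\right)\le6e^{-x},
$$
where $C$ is absolute.
\end{lem}

\begin{proof}
Put $u_i=np(i)$. By (\ref{ZD}),
$$
n(\tilde H_A-Z_n)=\sum_{i=1}^Kr_A(N_i)-nD_n,\qquad nD_n=\sum_{i=1}^K\psi_{u_i}(N_i).
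$$
By Lemma \ref{lBH}, we can couple $N_i$ and $\xi_{u_i}$ so that they differ with probability at most $p(i)$. Hence
$$
|\ee r_A(N_i)-\ee r_A(\xi_{u_i})|\le A^Ce^{A/2}p(i).
$$
For both $N=N_i$ and $N=\xi_{u_i}$, Chernoff's bound gives $\pp(\psi_{u_i}(N)\ge y)\le2e^{-y}$, so $\ee\psi_{u_i}^2(N)\le4$. The Cauchy--Schwarz inequality then gives $|\ee\psi_{u_i}(N_i)-B(u_i)|\le4\sqrt{p(i)}$. Summing over $i$ and using Lemma \ref{lr}, we obtain
$$
|\ee\, n(\tilde H_A-Z_n)|\le\beta_AK/A+A^Ce^{A/2}+4\sqrt K .
$$
The deviation from the mean is bounded by Lemmas \ref{lA} and \ref{lNA}.
\end{proof}

\begin{lem}\label{lprior}
Let $0<\eps<1$. There is a constant $C_\eps$ such that, for all large $A$, there are probability measures $\pi_0,\pi_1$ on $[0,4A^3]$ with a common mean $\mu$ and
$$
A^{-8}\le\mu\le\frac{C_\eps}A,\qquad\int u^2d\pi_j\le\frac{C_\eps}{A^2},\qquad\int\phi\,d\pi_0-\int\phi\,d\pi_1\ge\frac{2(1-\eps)\beta}A,
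$$
whose Poisson mixtures $f_j(k)=\int\pp(\xi_u=k)\,d\pi_j(u)$ satisfy
\begin{equation}\label{chi}
\sum_{k\ge0}\frac{(f_0(k)-f_1(k))^2}{f_j(k)}\le A^{18}e^{-A},\qquad j=0,1 .
\end{equation}
\end{lem}

\begin{proof}
Put $m=\lceil A^2\rceil$, $\lambda=m^2/A\sim A^3$ and $\ell=\lceil\eta m\rceil$, where $\eta>0$ will depend only on $\eps$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\Delta$ on $[0,1]$ of total variation $1$ which annihilates the polynomials of degree at most $m+2\ell$ and has $\int\phi\,d\Delta=e_{m+2\ell}$.

We localize $\Delta$ near $0$ with the Jackson kernel
$$
W(x)=\left(\frac{\sin\ell\omega}{\ell\sin\omega}\right)^4,\qquad x=\sin^2\omega,\quad0\le\omega\le\frac\pi2 .
$$
This is a polynomial in $x$ of degree $2\ell-2$, and $0\le W(x)\le\min\{1,\ell^{-4}x^{-2}\}$. The quotient in brackets is the average of $\cos((\ell-1-2j)\omega)$ over $0\le j<\ell$, so it is at least $1-\ell^2\omega^2/2$. Therefore $(1-W(x))/x$ is a polynomial with values in $[0,5\ell^2]$ on $[0,1]$.

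There is a polynomial $P$ of degree at most $m$ with $|x^2\ln x-P(x)|\le Cm^{-4}$ on $[0,1]$. To see this, write $\ln x=-\ln4-\sum_{k\ne0}e^{2ik\omega}/|k|$. Multiplication by $x$ acts on the Fourier coefficients as $-1/4$ times the second difference. So the coefficients of $x^2\ln x$ are $O(|k|^{-5})$, and we truncate the series at $|k|=m$. It follows that
$$
\left|\int\phi\,(1-W)\,d\Delta\right|=\left|\int(x^2\ln x-P(x))\frac{1-W(x)}x\,d\Delta\right|\le\frac{C\ell^2}{m^4}.
$$
Let $\nu$ be the image of $W\,d\Delta$ under $x\mapsto\lambda x$. It has total variation $\|\nu\|\le1$, it annihilates the polynomials of degree at most $m$, and $\int u^2d|\nu|\le\lambda^2\ell^{-4}\le\eta^{-4}A^{-2}$. By (\ref{beta}), if $\eta$ is small enough and $A$ is large, then
$$
\int\phi\,d\nu\ge\frac{m^2}A\left(e_{m+2\ell}-\frac{C\ell^2}{m^4}\right)\ge\frac{(1-\eps/2)\beta}A .
$$

Let $\nu=\nu_0-\nu_1$ be the Jordan decomposition. Both parts have mass $\|\nu\|/2$. Let $J=3\lceil\lambda\rceil$, let $\upsilon$ be the uniform distribution on $\{1,\dots,J\}$, and let $\delta_0$ be the unit mass at $0$. Define
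$$
\pi_j=(1-A^{-8})\big(2\nu_j+(1-\|\nu\|)\delta_0\big)+A^{-8}\upsilon .
$$
All the assertions except (\ref{chi}) now follow, with $\mu^2\le\int u^2d\pi_j$ giving the upper bound on $\mu$.

Since $\pp(\xi_u=k)$ is the $k$th Fourier coefficient of $\exp(u(e^{i\omega}-1))$, we have
$$
|f_0(k)-f_1(k)|\le2\sup_{|z-1|=1}\left|\int e^{-zu}d\nu(u)\right| .
$$
For such $z$ put $a=\operatorname{Re}z\ge0$, so that $|z|^2=2a$. The points of $\mathcal E_y$ are $u=\frac\lambda2(1+\cosh y\cos\omega+i\sinh y\sin\omega)$, and for them
$$
\operatorname{Re}(-zu)\le\frac\lambda2\Big(-a+\sqrt{a^2+2a\sinh^2y}\Big)\le\frac\lambda2\sinh^2y .
$$
Take $y=A/m\le1/A$. Then $my=A$ and $\frac\lambda2\sinh^2y\le A/2+1$. Lemma \ref{lB}(ii) gives
$$
|f_0(k)-f_1(k)|\le CAe^{-A/2}\qquad\text{for all }k .
$$
For $k\le J$ we have $f_j(k)\ge A^{-8}/(eJ^{3/2})$, because $\pp(\xi_k=k)\ge1/(e\sqrt k)$ for $k\ge1$ and $\pp(\xi_1=0)=1/e$. These $k$ contribute at most $CA^{10}J^{5/2}e^{-A}\le CA^{35/2}e^{-A}$ to (\ref{chi}). For $k>J$ put $c_k=\pp(\xi_{\lceil\lambda\rceil}=k)$. Then $|f_0(k)-f_1(k)|\le2c_k$ and $f_j(k)\ge A^{-8}c_k/J$, and $\sum_{k>J}c_k\le e^{-\lambda}$ by Chernoff's bound. These $k$ contribute at most $4JA^8e^{-\lambda}$. This proves (\ref{chi}) for large $A$.
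\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t1}}]
Fix $0<\eps<1/4$, and take arbitrary sequences of levels $s,t\in I_n$ and of estimators $F$. Put
$$
t_0=t,\qquad t_1=s,\qquad v=s\vee t,\qquad L=L(v).
$$
It is enough to show that, for large $n$,
\begin{equation}\label{goal}
Q_F^-(s)+Q_F^+(t)\ge(1-4\eps)\big(g(s)+g(t)+2\rho(v)\big).
\end{equation}
Constants in this proof may depend on $\eps$ and $\delta$. By passing to subsequences, we may assume that $L\to\infty$ or that $L$ is bounded. We treat the first case and return to the second at the end.

Let $q=q_n$ be a distribution on $\{1,\dots,K\}$, and put $\zeta(i)=(-\ln q(i)-H(q))/\sigma(q)$ on its support. Suppose that
\begin{equation}\label{base}
|\operatorname{supp}q|=o(K),\qquad\sigma(q)\ge(1-\eps-o(1))\sigma,\qquad\ee_qe^{\delta|\zeta(X)|}\le2 .
\end{equation}
Steps 1--3 prove (\ref{goal}), provided that the distributions (\ref{pU}) built from $q$ lie in the class. Step 4 supplies such a $q$.

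\vskip5pt
\emph{Step 1. Two families with separated entropies.}
Let $\kappa(h)=\ln\ee_qe^{h\zeta(X)}$ and $q_h=qe^{h\zeta-\kappa(h)}$. By (\ref{base}), $\kappa(h)\sim h^2/2$ and $\kappa'(h)\sim h$ as $h\to0$, uniformly in $n$. As $\sigma(q)$ is bounded away from zero,
$$
H(q_h)-H(q)=\sigma(q)\kappa'(h)-h\kappa'(h)+\kappa(h)\sim\sigma(q)h .
$$
We shall use
$$
h_0=-(1-\eps)\sqrt{2t_0/n},\qquad h_1=(1-\eps)\sqrt{2t_1/n}.
$$

Label the letters outside the support of $q$ by $1,\dots,M$, so that $M\sim K$. Apply Lemma \ref{lprior} with $A=(1+\eps)L$. Since $K/v=e^L-e$, we have
\begin{equation}\label{sizes}
MA^{18}e^{-A}=o(v),\qquad v=o(MA^{-k})\quad\text{for every fixed }k .
\end{equation}
Let $\cG_j$ be the set of vectors $U\in[0,4A^3]^M$ such that
$$
\Big|\frac1M\sum_{i=1}^Mf(U_i)-\int f\,d\pi_j\Big|\le A^{-10}\qquad\text{for }f(u)=u,\ u^2,\ \phi(u).
$$
By Hoeffding's inequality and (\ref{sizes}), $\pi_j^{\otimes M}(\cG_j^c)=o(e^{-v})$. For $U\in\cG_j$ the sum $S=\sum_iU_i$ equals $M\mu(1+O(A^{-2}))$. Put
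$$
w=(1-\eps)M\mu/n=O(\rho(v))=o(1),
$$
and for $U\in\cG_j$ define
\begin{equation}\label{pU}
p_{j,U}=(1-w)q_{h_j}\ \text{ on }\operatorname{supp}q,\qquad p_{j,U}(i)=\frac{wU_i}S\quad(1\le i\le M).
\end{equation}
The grouping rule for entropy gives
$$
H(p_{j,U})=-\phi(w)-\phi(1-w)+(1-w)H(q_{h_j})+w\ln S-\frac wS\sum_{i=1}^M\phi(U_i).
$$
Since $|\phi(u)|\le1+u^2$, the integrals $\int\phi\,d\pi_j$ are bounded. So the last two terms add up to
$$
w\ln(M\mu)-(1-\eps)\frac Mn\int\phi\,d\pi_j+O\Big(\frac K{nA^2}\Big).
$$
Let $H_0=\sup_{U\in\cG_0}H(p_{0,U})$ and $H_1=\inf_{U\in\cG_1}H(p_{1,U})$. For large $n$ we obtain
\begin{equation}\label{gap}
\begin{aligned}
H_1-H_0&\ge(1-o(1))(1-\eps)^2\Big(g(s)+g(t)+\frac{2\beta K}{nA}\Big)\\
&\ge(1-4\eps)\big(g(s)+g(t)+2\rho(v)\big).
\end{aligned}
\end{equation}

\vskip5pt
\emph{Step 2. Reduction to product measures.}
Under $\pp_j$, let $Y_1,\dots,Y_n$ be independent with law $q_{h_j}$. Independently of them, draw $U$ from $\pi_j^{\otimes M}$, and then draw independent Poisson counts $V_1,\dots,V_M$ with means $U_1,\dots,U_M$. The pair $(Y,V)$ has law $q_{h_j}^{\otimes n}\otimes f_j^{\otimes M}$.

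We turn $(Y,V)$ into a sample of size $n$ by a random rule which depends on neither $j$ nor $U$. List each letter $i\le M$ exactly $V_i$ times, in uniformly random order. Mark each of the positions $1,\dots,n$ independently with probability $w$. Replace the marked $Y_k$ by successive entries of the list, as long as entries remain.

Given $U\in\cG_j$, the list is a sequence of independent letters with law $(U_i/S)_i$, and its length is an independent Poisson variable with mean $S$. So the resulting sample can be coupled with a sample from $p_{j,U}$ in such a way that the two agree unless the list is too short. The number of marks is binomial with mean $(1-\eps)M\mu$, and $S\sim M\mu\ge MA^{-8}$. By Chernoff's bound and (\ref{sizes}), the list is too short with probability at most $2e^{-M\mu/C}=o(e^{-v})$.

\vskip5pt
\emph{Step 3. Change of measure.}
Suppose that (\ref{goal}) fails along a subsequence. By (\ref{gap}), there is a number $y$ with
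$$
H_0+Q_F^+(t_0)<y<H_1-Q_F^-(t_1).
$$
Let $E$ be the event that $F$, applied to the sample of Step 2, exceeds $y$. If all the distributions (\ref{pU}) lie in the class, then for large $n$
\begin{equation}\label{err}
\pp_0(E)\le2e^{-t_0},\qquad\pp_1(E^c)\le2e^{-t_1}.
\end{equation}
Let $j_*$ be an index with $t_{j_*}=\min\{t_0,t_1\}$. Under $\pp_*$, let $(Y,V)$ have law $q^{\otimes n}\otimes f_{j_*}^{\otimes M}$, with the same auxiliary randomization. The log-likelihood ratio of $\pp_j$ with respect to $\pp_*$ for these observations is
$$
\Gamma_j=\Big(h_j\sum_{k=1}^n\zeta(Y_k)-n\kappa(h_j)\Big)+\sum_{i=1}^M\ln\frac{f_j(V_i)}{f_{j_*}(V_i)} .
$$
Under $\pp_*$, the bracket has mean $-(1-\eps)^2t_j(1+o(1))$ and variance at most $2t_j$. The last sum vanishes for $j=j_*$. For the other index we have $t_j=v$. By Markov's inequality, (\ref{chi}) and (\ref{sizes}), the sum is then below $-\eps v/2$ with probability at most
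$$
e^{-\eps v/2}\Big(\sum_k\frac{f_{j_*}^2(k)}{f_j(k)}\Big)^M\le\exp\big(-\eps v/2+MA^{18}e^{-A}\big)\to0 .
$$
Since $(1-\eps)^2+\eps/2<1-\eps$ and $t_j\to\infty$, it follows that
$$
\pp_*\big(\Gamma_j\ge-(1-\eps)t_j\big)\to1,\qquad j=0,1 .
$$
Now (\ref{err}) gives
$$
1=\pp_*(E)+\pp_*(E^c)\le o(1)+2e^{-\eps t_0}+2e^{-\eps t_1}\to0,
$$
which is a contradiction.

\vskip5pt
\emph{Step 4. Choice of $q$.}
Choose $G\to\infty$ so slowly that $\ln G=o(\ln K)$ and $G\rho(v)\to0$. Put
$$
K_1=\lfloor K/G\rfloor,\qquad K_2=\lceil K_1e^{-2(1-\eps)\sigma}\rceil\le K_1 .
$$
By (\ref{cond}), $K_2\ge K^{\eps-o(1)}\to\infty$. Let $q$ spread mass $1/2$ evenly over $K_1$ letters and mass $1/2$ evenly over $K_2$ other letters. Then $\zeta=\pm1$, and
$$
\sigma(q)=\tfrac12\ln(K_1/K_2)=(1-\eps)\sigma+o(1),\qquad H(q)=\ln(2K_1)-\sigma(q).
$$
So (\ref{base}) holds.

Let $p=p_{j,U}$ and $\chi(i)=(-\ln p(i)-H(q))/\sigma$. The following estimates are uniform in $U\in\cG_j$. Each of the two groups of letters has mass $1/2+o(1)$ under $p$, and $\chi=\pm(1-\eps)+o(1)$ on them. On the other $M$ letters $p(i)\le U_i/n$, so that
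$$
K\sum_{i\le M}p^2(i)=O\Big(\frac{K^2}{n^2A^2}\Big)=o(1).
$$
We have $\delta/\sigma\le1/2$ and $|\ln K-H(q)|\le\ln G+\sigma+C$. Summing over the letters $i\le M$ with $p(i)>0$ and using the Cauchy--Schwarz inequality, we get
$$
\sum_ip(i)e^{\delta|\chi(i)|}\le C\sqrt G\sum_ip(i)\Big(\sqrt{Kp(i)}+\frac1{\sqrt{Kp(i)}}\Big)\le C\sqrt{Gw}\to0 .
$$
Therefore $\ee_p\chi(X)\to0$, $\sigma(p)/\sigma\to1-\eps$ and $\ee_pe^{\delta|T|/\sigma}\to e^{\delta(1-\eps)}<2$. Thus $p\in\cP_n$ for large $n$.

\vskip5pt
Finally, suppose that $L$ is bounded. Then $\rho(v)=O(v/n)=o(g(v))$. We take $w=0$ and omit $U$ and $V$, so the two families are just $q_{h_0}$ and $q_{h_1}$. The last bound in (\ref{gap}) still holds, and Steps 3 and 4 apply with the terms involving the $M$ letters deleted.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t2}}]
For $p\in\cP_n$ and $|y|\le\delta/2$, Taylor's formula gives $\ee_pe^{yT/\sigma}\le\exp(y^2/2+C|y|^3)$, where $C$ depends only on $\delta$. Chernoff's bound with $y=\pm\sqrt{2t/n}$ then shows that for large $n$ and $t\in I_n$,
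\begin{equation}\label{lin}
\pp_p\big(|Z_n-H(p)|>(1+\eta_n)g(t)\big)\le2e^{-t(1+2\eta_n-C\sqrt{t/n})}\le\tfrac12e^{-t},
\end{equation}
provided that $\eta_n\to0$ slowly enough.

For $u\in I_n$ let $x=x(u)$ be the power of $2$ in $[2u,4u)$. Put
$$
A=\max\big\{6,\,L(x)-\sqrt{L(x)}\big\},\qquad F_u=\tilde H_A,
$$
and
$$
d(u)=\frac1n\Big(\frac{\beta_AK}A+A^Ce^{A/2}\sqrt{Kx}+Cx\Big)
$$
with the constant of Lemma \ref{llin}. Both $F_u$ and $d(u)$ depend on $u$ only through $x$.

Consider any sequence $u\in I_n$. If $L(u)\to\infty$, then $A\sim L(x)\sim L(u)$, and for large $n$
$$
x\le2Ke^{-L(x)},\qquad e^{A/2}\sqrt{Kx}\le\sqrt2Ke^{-\sqrt{L(x)}/2}.
$$
Hence $d(u)\sim\rho(u)$. If $L(u)$ is bounded, then $A$ is bounded and $K=O(u)$, so $d(u)=O(u/n)=o(g(u))$. By a subsequence argument, we can therefore enlarge $\eta_n\to0$ so that
$$
d(u)\le\tilde\rho(u):=(1+\eta_n)\rho(u)+\eta_ng(u)\qquad\text{for all }u\in I_n .
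$$
For $t\in I_n$ let $\Omega_t$ be the event that $|F_u-Z_n|\le\tilde\rho(u)$ for all $u\in I_n$ with $u\ge t$. By Lemma \ref{llin}, for large $n$,
\begin{equation}\label{Om}
\pp_p(\Omega_t^c)\le\sum_{k:\,2^k\ge2t}6e^{-2^k}\le\tfrac12e^{-t}.
\end{equation}

Now put $\alpha^\pm=(1+3\eta_n)a^\pm-(1+\eta_n)g$. From (\ref{pair}),
\begin{equation}\label{al}
\alpha^-(s)+\alpha^+(t)\ge2\tilde\rho(s\vee t)\qquad(s,t\in I_n).
\end{equation}
Define
$$
F=\sup_{s\in I_n}\ \inf_{u\in I_n,\ u\ge s}\big\{F_u+\tilde\rho(u)-\alpha^-(s)\big\}.
$$
Fix $t\in I_n$. For a lower bound on $F$ we take $s=t$. For an upper bound we take $u=s\vee t$ for each $s$ and use (\ref{al}). This gives
$$
\inf_{u\ge t}\{F_u+\tilde\rho(u)\}-\alpha^-(t)\le F\le\sup_{u\ge t}\{F_u-\tilde\rho(u)\}+\alpha^+(t).
$$
There are only finitely many different $F_u$, so $F$ is finite. On $\Omega_t$ we obtain
$$
Z_n-\alpha^-(t)\le F\le Z_n+\alpha^+(t).
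$$
Together with (\ref{lin}) and (\ref{Om}), this proves the theorem with $\eps_n=3\eta_n$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t3}}]
We have $a_c=g+\max\{c,2\rho-c\}$. Using the first entry of the maximum at the smaller level and the second at the larger one, we see that $a^-=a^+=a_c$ satisfies (\ref{pair}). So (i) follows from Theorem \ref{t2}.

For (ii), take $\eps_n$ from Theorem \ref{t1} and put $\alpha=Q_F/(1-\eps_n)-g$. Since $Q_F\ge Q_F^\pm$, we have
$$
\alpha(s)+\alpha(t)\ge2\rho(s\vee t)\ge2\rho(t)\qquad(s,t\in I_n).
$$
The case $s=t$ shows that $c:=\inf_{I_n}\alpha\ge0$. Taking the infimum over $s$ gives $\alpha(t)\ge2\rho(t)-c$. Hence $\alpha\ge\max\{c,2\rho-c\}$, which is (ii).
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t4}}]
Let $t\in I_n$ be a sequence with $\ln t/\ln n\to\theta\in[0,1]$. Then
\begin{equation}\label{exps}
g(t)=n^{(\theta-1)/2+o(1)},\qquad\rho(t)=n^{\gamma-1+o(1)},\qquad\frac{L(t)}{\ln n}\to(\gamma-\theta)_+ .
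\end{equation}

Clearly $\Pi_n\ge1$. Suppose that $\gamma>1/2$, and take $s=\tau_n$ and $t=n^\theta$ with $0<\theta<2\gamma-1$. By (\ref{exps}), $g=o(\rho)$ at both levels, and $\rho(s)/\rho(t)\to(\gamma-\theta)/\gamma$. Theorem \ref{t1} and (\ref{R}) give
$$
\Pi_n\ge\inf_F\frac{Q_F(s)+Q_F(t)}{R(s)+R(t)}\ge(1-o(1))\frac{2\rho(t)}{\rho(s)+\rho(t)}\to\frac{2\gamma}{2\gamma-\theta}.
$$
Letting $\theta\uparrow2\gamma-1$, we get $\liminf\Pi_n\ge2\gamma$.

For the upper bound, let $F$ be the estimator of Theorem \ref{t3}(i) with $c=2\beta K/(n\ln n)$. By (\ref{R}), uniformly on $I_n$,
$$
\frac{Q_F(t)}{R(t)}\le(1+o(1))\left(1+\frac{|\rho(t)-c|}{g(t)+\rho(t)}\right).
$$
It suffices to bound the last fraction along sequences with $\ln t/\ln n\to\theta$. If $\theta>2\gamma-1$, it tends to $0$ by (\ref{exps}). If $0\le\theta\le2\gamma-1$, it is at most
$$
\left|1-\frac{2L(t)}{\ln n}\right|\to|1-2(\gamma-\theta)|\le2\gamma-1 .
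$$
Hence $\limsup\sup_{t\in I_n}Q_F(t)/R(t)\le\max\{1,2\gamma\}$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{t5}}]
Put $\rho_*=\beta K/(n\Lambda)$. Since $K/t_*=\Lambda^4e^\Lambda$, we have
$$
\rho(t_*)\sim\rho_*,\qquad g(t_*)=\frac{\sqrt2K}{n\Lambda^2}=o(\rho_*).
$$
Theorem \ref{t1} with $t=t_*$ gives
$$
Q_F^-(s)\ge(1-\eps_n)\big(g(s)+2\rho(t_*)\big)-Cg(t_*),
$$
which is the lower bound.

If $t\le K\Lambda^2e^{-\Lambda}$, then $L(t)\ge\Lambda-2\ln\Lambda$. For larger $t$ we have $g(t)\ge K\Lambda/n\ge\Lambda\rho(t)/\beta$. So there is $\eta_n\to0$ with $\rho\le(1+\eta_n)\rho_*+\eta_ng$ on $I_n$. The functions
$$
a^+=(1+2\eta_n)g,\qquad a^-=(1+2\eta_n)g+2(1+\eta_n)\rho_*
$$
then satisfy (\ref{pair}), and Theorem \ref{t2} provides the required estimator.
\end{proof}

\end{document}
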